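# Complete Dictionary Learning via $\ell_p$-norm Maximization with a Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal dictionary can be estimated by maximizing the entrywise $\ell_p$-norm of the transformed samples. For Bernoulli–Gaussian coefficients in dimension $n$ with sparsity $k=\theta n$, Shen, Xue, Zhang, Letaief and Lau proved that $\tilde O(nk^{p/2})$ samples suffice. We show that, once $k$ is at least polylogarithmic, the sample complexity for every real $p>2$ is of order
$$n\,\frac{n^{p/2-1}-1}{\theta^{1-p/2}-1}.$$
The upper and lower bounds match, with constants that stay bounded as $p\downarrow2$. In particular, for $p=2+2/\log k$ and $k\le n^{1-\Omega(1)}$, the global maximizers have vanishing error from $O(n)$ samples, which is optimal among all estimators. For fixed $p$, we also determine the leading constant of the error, with or without Gaussian noise.

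## 1 INTRODUCTION

*Dictionary learning* asks for a basis $D_0$ in which given data $Y=D_0X$ have sparse coefficients $X$. Early global guarantees for square dictionaries used $\ell_1$-type objectives and found one atom at a time [4, 5]. Zhai et al. [2] proposed to find an entire orthogonal dictionary by maximizing $\|AY\|_4^4$ over the orthogonal group. They proved that $O(\theta n^2\delta^{-2}\log n)$ samples give squared error $O_\theta(\delta)$ per atom.

Shen et al. [1] extended this approach to all integers $p>2$. Their main theorem gives the same error from
$$r=O\big(\delta^{-2}\,n\log(n/\delta)\,(\theta n\log^2n)^{p/2}\big)\tag{1}$$
samples, and they recommend $p=3$. They note that their argument extends to real $p$. However, (1) stays above $\theta n^2$ as $p\downarrow2$, and their error constant diverges. Indeed, the objective is constant at $p=2$. Three questions remain:

- How many samples does the $\ell_p$-based formulation need?
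- Does some exponent work with a number of samples proportional to $n$?
- How large is the error once there are enough samples?

### 1.1 Contributions

- We determine the sample complexity up to constants, uniformly over $2<p\le P$ for any fixed $P$. For fixed $p$ and $\theta$, our bound replaces (1) by $O(n^{p/2}+n/\delta)$.
- We show that an exponent close to $2$ gives vanishing error from $O(n\log n/\log(1/\theta))$ samples. This is $O(n)$ for $k\le n^{1-\Omega(1)}$ and $O(n\log n)$ for linear sparsity.
- For fixed $p$, we prove that the error is $(1+o(1))Vn/r$ with an explicit $V$, already at a constant multiple of the sample threshold. The formula covers Gaussian noise, and shows that $\ell_4$ is more accurate than $\ell_3$ under strong noise.

These results concern global maximizers, as does the main theorem of [1]. We make no claim about the cost of computing them.

### 1.2 Notations and Terminologies

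**Constants:** We fix $P>2$ and $\theta_0<1$. The letters $c,C$ denote positive constants that depend only on $P$ and $\theta_0$, unless stated otherwise. They may change from line to line.

**Norms:** $\|\cdot\|_p$ is the entrywise norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean or operator norm. The transpose of $A$ is $A^*$.

**Distributions:** $g$ is standard Gaussian and $\gamma_a=\mathbb E|g|^a$. The law $\mathcal{BG}(\theta)$ is that of $bg$, with $b\sim\mathrm{Ber}(\theta)$ independent of $g$.

**Sign-permutation ambiguity:** With $\mathrm{SP}(n)$ the group of signed permutation matrices, the error of $A\in\mathbb O(n)$ is
$$\operatorname{err}(A)=\min_{\Pi\in\mathrm{SP}(n)}\tfrac1n\|A^*-D_0\Pi\|_F^2 .$$

## 2 SAMPLE COMPLEXITY OF $\ell_p$-NORM MAXIMIZATION

### 2.1 Problem Formulation

Let $D_0\in\mathbb O(n)$, let $X=[x_1,\dots,x_r]\in\mathbb R^{n\times r}$ have i.i.d. $\mathcal{BG}(\theta)$ entries, and let $Y=D_0X$. We study
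$$\underset{A}{\text{maximize}}\ \ \|AY\|_p^p\qquad\text{subject to } A\in\mathbb O(n).\tag{2}$$
Put $k=\theta n$ and $s=p/2-1$, and define
$$L(x)=\frac{1-x^{-s}}s=\int_{1/x}^1t^{s-1}dt,\qquad r_*=n\,\frac{n^s-1}{\theta^{-s}-1}=nk^s\,\frac{L(n)}{L(1/\theta)} .$$
For $x,y>1$,
$$\Big(s+\frac1{\log x}\Big)^{-1}\le L(x)\le\min\Big\{\frac1s,\log x\Big\},\qquad L(xy)\le L(x)+L(y),\tag{3}$$
and $L(x)/\log x$ is decreasing. For fixed $p$, the threshold $r_*$ has order $nk^{p/2-1}$.

### 2.2 Statistical justification

**Theorem 2.1.** *There are constants $C_0,C$ with the following property. Let $2<p\le P$, $0<\theta\le\theta_0$, $r\ge3$ and $k\ge\log^4r$. If $r\ge C_0r_*$, then with probability at least $1-r^{-1}$ every global maximizer $\hat A$ of (2) satisfies*
$$\operatorname{err}(\hat A)\le C\,\frac nr\Big(p-2+\frac1{\log\Lambda}\Big),\qquad \Lambda=\frac rn\min\Big\{k,\frac1\theta\Big\}.$$

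*Remark.* The proof is in Section A.2. The condition $k\ge\log^4r$ can be dropped if $n$ is replaced by $\max\{n,\lceil\theta^{-1}\log^4r\rceil\}$ in $k$, in $r_*$ and in the bound.

**Corollary 2.1** (Linear sample size). *Let $\theta\le\theta_0$, $r\ge 3$, $k\ge\log^4r$ and $2<p\le2+2/\log k$. If*
$$r\ge Cn\,\frac{\log n}{\log(1/\theta)},$$
*then $\operatorname{err}(\hat A)\le C/\log k$ with probability at least $1-r^{-1}$. For $k\le n^{1-a}$, it is enough that $r\ge Cn/a$.*

*Proof.* Here $k^s\le e$, so $r_*\le en\log n/\log(1/\theta)$. Moreover,
$$p-2+\frac1{\log\Lambda}\le\frac3{\log k}+\frac1{\log(1/\theta)}\le\frac{3\log n}{\log k\,\log(1/\theta)}.\qquad\square$$

The threshold $r_*$ cannot be lowered by more than a constant factor.

**Theorem 2.2.** *There are constants $c_0,n_0>0$ with the following property. Let $2<p\le P$, $\theta\le\theta_0$, $n\ge n_0$ and $k\ge\log^5n$. If $n/2\le r\le c_0r_*$, then with probability at least $1-n^{-1}$ every global maximizer of (2) has $\operatorname{err}(\hat A)\ge c_0$.*

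*Remark.* If $r\le n/2$ and $D_0$ is Haar distributed, every estimator with values in $\mathbb O(n)$ has error at least $1-o(1)$ with high probability. Thus the linear sample size in Corollary 2.1 is optimal among all methods. Both statements are proved in Section A.3.

We now describe the main step toward Theorem 2.1. Since $\|AY\|_F$ is constant on $\mathbb O(n)$, problem (2) is unchanged if $|t|^p$ is replaced by
$$\phi(t)=\frac{|t|^p-t^2}{s}.$$
This function tends to $t^2\log t^2$ as $p\downarrow2$. With $Q=AD_0$ having rows $q_1,\dots,q_n$, the objective becomes
$$F(Q)=\sum_{l=1}^nf(q_l),\qquad f(q)=\sum_{j=1}^r\phi(q^*x_j).$$
The proofs in [1, 2] use a net of $\mathbb O(n)$. We instead compare each row with a coordinate vector.

**Lemma 2.1** (Row-wise comparison). *There is a constant $\alpha_0\in(0,\pi/4)$ such that, under the assumptions of Theorem 2.1, the following holds with probability at least $1-r^{-1}$. For every unit vector $q$ and every $l$ such that $\langle q,e_l\rangle\ge\cos\alpha_0$ or $\|q\|_\infty<\cos\alpha_0$,*
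$$\frac{f(q)-f(e_l)}{\theta r}\le\frac{Cn}{rL(\Lambda)}-c\|q-e_l\|^2 .$$

A row can gain about $\phi(\sqrt k)$ by pointing at a single sample. To do so it must be spread over many coordinates. It then produces many small outputs, on which $\phi$ is negative. The proof shows that this loss exceeds the gain when $r\ge C_0r_*$.

### 2.3 Robustness

Now let $Y_N=D_0X+G$, where $G$ is independent of $X$ and has i.i.d. $\mathcal N(0,\eta^2)$ entries.

**Theorem 2.3.** *Fix $\theta\in(0,1)$ and $\eta>0$, and allow all constants to depend on $P,\theta,\eta$. For the maximizers of $\|AY_N\|_p^p$ over $\mathbb O(n)$, Theorem 2.1 holds with the conclusion $\operatorname{err}(\hat A)\le Cn/r$, and Theorem 2.2 holds as stated.*

*Remark.* The noisy sample complexity therefore has order $n^{p/2}\min\{\log n,1/(p-2)\}$. The bound in [1, Theorem 2.2] is $\tilde O(n^{p/2+1})$. Section A treats the noisy and noiseless models together.

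## 3 THE EXACT ERROR

For $a>0$ let $\mu_a=\theta(1+\eta^2)^a+(1-\theta)\eta^{2a}$, and define
$$V(p,\theta,\eta)=\frac{\gamma_{2p-2}\,\mu_{p-1}\mu_1-\gamma_p^2\,\mu_{p/2}^2}{2\gamma_p^2\,(\mu_{p/2}-\mu_1\mu_{p/2-1})^2}.$$
Without noise, this is $V(p,\theta,0)=(\gamma_{2p-2}/\gamma_p^2-1)/(2(1-\theta)^2)$.

**Theorem 3.1.** *Fix $p>2$. Suppose either that $\eta=0$ and $\theta=\theta_n\le\theta_0$, or that $\eta>0$ and $\theta\in(0,1)$ are fixed. Let $n\to\infty$ with $r\ge C_0r_*$ and $k\ge(\log r)^{4+1/s}$. Then, uniformly over global maximizers,*
$$\operatorname{err}(\hat A)=(1+o_{\mathbb P}(1))\,V(p,\theta,\eta)\,\frac nr .$$

*Remark.* The proof is in Section B. The constant $V$ is an instance of the fixed-dimension variance formula for symmetric FastICA with known covariance; see [13, 14]. The new point is that it describes the global maximizers in growing dimension, down to the order of the sample threshold.

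The formula is unchanged if every $\mu_a$ is divided by $\mu_1^a$. After this normalization, as $\eta\to\infty$, each $\mu_a$ tends to $1$ and $\mu_{1+s}-\mu_1\mu_s\sim s\theta(1-\theta)\eta^{-4}$. Hence
$$\frac{V(4,\theta,\eta)}{V(3,\theta,\eta)}\longrightarrow\frac4{9\pi-24}\approx0.936 .$$
Under strong noise and with $r\ge Cn^2$, the $\ell_4$ estimator is thus more accurate than the $\ell_3$ estimator. This qualifies the conclusion of [1] that $p=3$ is the most robust choice.

## 4 COMPARISON WITH EXPERIMENTS

We ran no new experiments. Tables 1 and 2 of [1] report the metric $1-\|AD_0\|_4^4/n$ for the output of the generalized power method. To first order this metric equals $2\operatorname{err}(A)$. The table compares $2Vn/r$ with their values for $n=100$ and $r=40000$. Entries are percentages, given as predicted / reported.

| $\theta$ | $\eta$ | $p=3$ | $p=4$ | $p=5$ |
|---|---|---|---|---|
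| 0.1 | 0 | 0.055 / 0.056 | 0.21 / 0.21 | 0.49 / 0.50 |
| 0.3 | 0 | 0.091 / 0.094 | 0.34 / 0.34 | 0.80 / 0.84 |
| 0.3 | 0.2 | 0.22 / 0.2 | 0.48 / 0.5 | not reported |
| 0.3 | 0.4 | 0.65 / 0.6 | 1.04 / 1.1 | not reported |
| 0.3 | 0.6 | 1.92 / 1.95 | 2.55 / 2.63 | not reported |

## 5 RELATED WORKS

**Dictionary learning:** The closest results are the bounds of [1, 2] quoted above. Xue, Lau and Cai [8] refine the $\ell_3$ estimate by an $\ell_1$ step. Jin [9] shows that the population $\ell_4$ objective has no spurious local maximizers on $\mathbb O(n)$. For $k=O(\sqrt n)$, variants of the method of [4] recover the dictionary exactly, in polynomial time, from $O(n\log n)$ samples [6, 7]. The limit of $\phi$ at $p=2$ is the entropy criterion of Coifman and Wickerhauser [15].

**Empirical moments:** For fixed $p$, the scale $n^{p/2}$ is known from the uniform approximation of $p$-th moments of marginals [10, 11, 12]. We take from this literature, in particular [11], the control of large summands through norms of column submatrices. Those results do not directly give Theorem 2.1. The normalized moments of $\mathcal{BG}(\theta)$ diverge as $\theta\to0$, and the relative gap to be detected vanishes as $p\downarrow2$.

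**Independent component analysis:** Auddy and Yuan [3] show that maximizing the sample kurtosis over the sphere fails below $n^2$ samples. Theorem 2.2 is an analogue over $\mathbb O(n)$ for all $p$ and $\theta$. They also construct a different, robustified estimator with squared error $O(n/r)$ for $r\ge Cn$, assuming bounded normalized moments. Corollary 2.1 allows $\theta\to0$, where that assumption fails, and gives vanishing error with $r/n$ bounded. Their low-degree lower bound is a reason not to expect efficient algorithms throughout our range.

## 6 CONCLUSIONS

We determined the sample complexity of $\ell_p$-based orthogonal dictionary learning for all real $p>2$, and its exact error for fixed $p$. Exponents close to $2$ reach the optimal linear sample size when $k\le n^{1-\Omega(1)}$. We have not shown that the factor $p-2+1/\log\Lambda$ in Theorem 2.1 is sharp as $p\downarrow2$.

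# Supplementary Materials

## A Correctness of the Global Maximizers

### A.1 A common model and a good event

From now on, $X$ has i.i.d. entries $x_{ij}=\sqrt{b_{ij}}\,g_{ij}$, where $b_{ij}\in[0,1]$ has mean $\theta$ and is independent of $g_{ij}$. We consider two cases.

- **Case I:** $b\sim\mathrm{Ber}(\theta)$ with $\theta\le\theta_0$.
- **Case II:** $b$ has a fixed nondegenerate law on $\{b_0,1\}$ with $0<b_0<1$. Constants may depend on this law.

The matrix $D_0^*Y_N/\sqrt{1+\eta^2}$ falls under Case II, with mean $(\theta+\eta^2)/(1+\eta^2)$ in place of $\theta$. This replacement increases $k$ and changes $r_*$ by a bounded factor. It therefore suffices to prove Theorem 2.3 in Case II.

Put
$$R=\theta r,\qquad\epsilon=\sqrt{n/r},\qquad m=\min\{k^{1/4},1/\theta\},\qquad\Xi=\phi(\sqrt k)=k^{1+s}L(k).$$
Note that $\epsilon R=\sqrt{kR}$. In Sections A.1 and A.2 we assume $k\ge\log^4r$ and $r\ge C_0r_*$, with $C_0$ sufficiently large. Then $r$ and $k$ are large, and $L(m)\ge c$. The constants $c,C$ in these two sections do not depend on $C_0$.

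By (3), $L(m)$ lies between $\frac14$ and $1$ times $\min\{L(k),L(1/\theta)\}$. Likewise $L(n)$ lies between $1$ and $2$ times the maximum of these two numbers. Hence
$$\tfrac14\Xi\le\theta r_*L(m)\le2\Xi,\qquad \Xi\le4RL(m)/C_0,\qquad\epsilon^2k^s\le1/C_0.\tag{4}$$

The *head* of a unit vector $q$ keeps the coordinates whose squares exceed $1/m$, and the *tail* keeps the others. The head has at most $m$ nonzero entries. Let $\tau(q)$ be the norm of the tail, and define the *spread*
$$\Delta(q)=L(m)\,\tau(q)^2\le1/s .$$
In Case II, $\Delta(q)\le\log(1/\theta)\le C$.

We use the identities
$$\begin{gathered}\phi(t)=t^2\int_1^{t^2}u^{s-1}du,\qquad\phi(at)=a^p\phi(t)+\phi(a)t^2\quad(a>0),\\ t\phi'(t)=2|t|^p+2\phi(t),\qquad\phi''(t)=(6+4s)|t|^{2s}+2\phi(t)/t^2.\end{gathered}\tag{5}$$
In particular, $\phi(t)/t^2$ and $\phi''(t)$ increase with $|t|$. For a vector $z$, set
$$M_t(z)=\sum_j\min\{z_j^2,t\},\qquad H_t(z)=\sum_j(z_j^2-t)_+,$$
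$$N_t(z)=\sum_{j:\,z_j^2>t}z_j^2,\qquad T_K(z)=\sum_{j:\,z_j^2>K}\phi(z_j).$$
Then $M_t+H_t=\|z\|^2$ and $H_t\le N_t\le2H_{t/2}$. Direct integration gives, for $K\ge1$,
$$\sum_j\phi(z_j)=\|z\|^2+(1+s)\Big[\int_1^\infty H_t(z)t^{s-1}dt-\int_0^1M_t(z)t^{s-1}dt\Big],\tag{6}$$
$$\int_K^\infty H_t(z)t^{s-1}dt\le T_K(z)=\int_1^\infty N_{\max\{t,K\}}(z)\,t^{s-1}dt.\tag{7}$$

Let $S_l=\{j:x_{lj}\ne0\}$, and let $X_J$ be the submatrix with columns in $J$. Define $\nu(\psi)=\theta^{-1}\mathbb E[\psi(x_{11})\mathbf 1_{x_{11}\ne0}]$. In both cases, $\nu$ has a density bounded by $Ce^{-t^2/2}$. Finally, let $\Gamma$ be the matrix with zero diagonal and off-diagonal entries $\Gamma_{li}=\sum_j\phi'(x_{lj})x_{ij}$. Its rows are denoted by $\Gamma_l$.

**Lemma A.1** (Concentration). *Fix functions with $|\psi(t)|\le1+|t|^{2p}$ and $|\omega(t)|\le1$. With probability at least $1-Cr^{-5}$, the following hold for all $l$ and all $t\in(0,\infty]$.*

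- **(G1)** *For all $q\in\mathbb R^n$ and $J=[r]$,*
$$\big|M_t(X_J^*q)-|J|\,\mathbb E\min\{(q^*x_1)^2,t\}\big|\le C\epsilon R\|q\|^2 .$$
*The same holds for $J=S_l^c$ when $q\perp e_l$.*
- **(G2)** *$N_t(X^*q)\le C(k+re^{-ct})$ for all unit $q$, and $\max_j\|x_j\|^2\le Ck$.*
- **(G3)** *$N_t(X^*q)\le C(Re^{-ct}+\sqrt k)$ for all unit $q$ with at most $m$ nonzero entries.*
- **(G4)** *$\max_{i,j}|x_{ij}|\le5\sqrt{\log r}$, and $|\sum_{j\in S_l}\psi(x_{lj})-R\nu(\psi)|\le C\epsilon R$.*
- **(G5)** *$|\sum_j\omega(x_{lj})((v^*x_j)^2-\theta)|\le C\epsilon R$ for all unit $v\perp e_l$.*
- **(G6)** *$\|\Gamma_l\|\le C\epsilon R$ and $\|\Gamma_l\|_\infty\le C\sqrt{R\log r}$.*

The proof is in Section C. We work on this event, for the boundedly many functions $\psi,\omega$ used below. On it, $\|X\|^2\le2R$ and $|S_l|\le CR$. In Case I, also $|S_l^c|\ge cr$.

### A.2 Proof of Theorem 2.1 and of the upper bound in Theorem 2.3

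The first two lemmas bound the gain from large outputs and the loss from small outputs, both in terms of the spread.

**Lemma A.2** (Large outputs). *For every unit $q$ and every $K\ge1$,*
$$T_K(X^*q)\le CR\big[e^{-cK}+C_0^{-1/2}(1+\Delta(q))\big].$$

*Proof.* For any unit $q$, the variable $q^*x_1$ has the law of $\sigma g$, where $\sigma^2=\sum_iq_i^2b_{i1}\le1$ has mean $\theta$. Thus $\mathbb EH_t(X^*q)\le R\,\mathbb E(g^2-t)_+$, and (G1) gives
$$N_t(X^*q)\le CR(e^{-ct}+\epsilon).\tag{8}$$
Take $t_0=C\log(e/\theta)$, with $C$ large enough that (G2) gives $N_{t/4}(X^*q)\le C(k+Re^{-ct})$ for $t>t_0$.

We have $N_t(z+z')\le4N_{t/4}(z)+4N_{t/4}(z')$, and $N_t(az)\le a^2N_t(z)$ for $0\le a\le1$. Apply (G3) to the head of $q$. To the tail, apply (8) if $t\le t_0$ and (G2) otherwise. With $\tau=\tau(q)$,
$$N_t(X^*q)\le C\big[Re^{-ct}+\sqrt k+\tau^2(k+\epsilon R\,\mathbf 1_{t\le t_0})\big].$$
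Also $N_t(X^*q)=0$ for $t>Ck$. Since $\int_1^xt^{s-1}dt=x^sL(x)$, formula (7) yields
$$T_K(X^*q)\le C\big[Re^{-cK}+k^{-1/2}\Xi+\tau^2\,\Xi+\tau^2\epsilon R\,t_0^sL(t_0)\big].$$

By (4), $k^{-1/2}\Xi\le k^{1+s}\le R/C_0$ and $\tau^2\Xi\le4R\Delta(q)/C_0$. For the last term, $t_0\le C/\theta$ and $t_0\le C\log r\le Ck^{1/4}$, so $t_0\le Cm$. Therefore $L(t_0)\le CL(m)$ and $\epsilon t_0^s\le CC_0^{-1/2}$. $\square$

**Lemma A.3** (Small outputs). *Let $q$ be a unit vector. Let $J=[r]$, or let $J=S_l^c$ and $q\perp e_l$. Then*
$$\int_0^1M_t(X_J^*q)\,t^{s-1}dt\ge cR\Delta(q)-CR .$$

*Proof.* In Case II the right side is negative for large $C$, so consider Case I. Fix $t\in[1/m,1]$. Write $q=u+v$, where $u$ keeps the $n_t$ coordinates whose squares exceed $t$. Then $\|v\|\ge\tau(q)$.

Let $Z=v^*x_1$. Since $\theta\le1/m\le t$,
$$\mathbb EZ^4\le3(\theta t\|v\|^2+\theta^2\|v\|^4)\le6t\,\mathbb EZ^2 .$$
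Moreover $\min\{Z^2,t\}\ge\frac13\min\{Z^2,3t\}\ge\frac13(Z^2-Z^4/(12t))$. Hence $\mathbb E\min\{Z^2,t\}\ge\theta\|v\|^2/6$, and (G1) gives $M_t(X_J^*v)\ge cR\tau(q)^2$.

The vector $X^*u$ has at most $CRn_t$ nonzero entries. Since $M_t(z-z')\le2M_t(z)+2M_t(z')$, we obtain
$$M_t(X_J^*q)\ge cR\tau(q)^2-CR\,t\,n_t .$$
Integrate against $t^{s-1}dt$ over $[1/m,1]$, and use $\int_0^1n_t\,dt=\|q\|^2=1$. $\square$

We next treat rows near a coordinate vector.

**Lemma A.4** (Near rows). *There is a constant $\alpha_0\in(0,\pi/4)$ with the following property. Let $q=e_l\cos\alpha+v\sin\alpha$, with $v\perp e_l$ a unit vector and $0<\alpha\le\alpha_0$. Then*
$$\frac{f(q)-f(e_l)}R\le C\epsilon\alpha\Big(\tau(v)+\frac1m\Big)-c\alpha^2\big[1+\Delta(v)+L(\alpha^{-2})\mathbf 1_{\text{Case I}}\big].$$

*Proof.* Write $\xi_j=x_{lj}$ and $y_j=v^*x_j$.

**A scalar inequality.** For real $\xi,y$, put $\xi_\beta=\xi\cos\beta+y\sin\beta$ and $y_\beta=y\cos\beta-\xi\sin\beta$. The function $h(\beta)=\phi(\xi_\beta)$ satisfies
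$$h'(0)=\phi'(\xi)y,\qquad h''(\beta)=\phi''(\xi_\beta)y_\beta^2-\xi_\beta\phi'(\xi_\beta).\tag{9}$$
For $K\ge4$, let $\omega_K(t)$ be the value of $\phi''$ at the point of $[K^{-1/2},K^{1/2}]$ nearest to $|t|$. We claim that for $0\le\beta\le\alpha$,
$$h''(\beta)\le\omega_K(\xi)y^2-\xi\phi'(\xi)+C_K\alpha+C\phi(\xi)\mathbf 1_{\xi^2>K}+C\phi(y)\mathbf 1_{y^2>K},\tag{10}$$
where $C_K$ depends only on $K$ and $P$. Let $B=\max\{|\xi|,|y|\}$.

If $B^2\le K$, replace $\phi''(\xi_\beta)$ in (9) by the upper bound $\phi''(\max\{|\xi_\beta|,K^{-1/2}\})$. By (5), the result is a $C_K$-Lipschitz function of $(\xi_\beta,y_\beta)$ on the disc of radius $\sqrt{2K}$, uniformly in $s$. Comparing with $\beta=0$ gives (10).

If $B^2>K$, then $\phi(B)=B^pL(B^2)\ge cB^p$. By (5), each of $h''(\beta)$, $|\omega_K(\xi)|y^2$ and $|\xi\phi'(\xi)|$ is at most $C\phi(B)$. This again gives (10).

**Samples in $S_l$.** Put $\kappa=\nu(t\phi'(t))-\theta\nu(\phi'')$. Gaussian integration by parts and (5) give
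$$\kappa=(1-\theta)\,\mathbb E\,g\phi'(g)\ge2(1-\theta)\ \text{ in Case I},\qquad\kappa=\frac{p\gamma_p}\theta\operatorname{Cov}\Big(b,\frac{b^s}s\Big)\ge c\ \text{ in Case II}.$$
Both $|\phi''(t)|$ and $|\omega_K(t)|$ are at most $C(1+|t|^P+|\log|t||)$. Hence $\nu(|\omega_K-\phi''|)\to0$ as $K\to\infty$, uniformly in $s$.

Let $h_j$ be the function $h$ for $(\xi_j,y_j)$. Sum (10) over $S_l$, and use (G4), (G5) and Lemma A.2:
$$\frac1R\sum_{j\in S_l}h_j''(\beta)\le-\kappa+\nu(|\omega_K-\phi''|)+Ce^{-cK}+C_K(\alpha+\epsilon)+CC_0^{-1/2}(1+\Delta(v)).$$
Choose $K$ large, then $\alpha_0$ small, then $C_0$ large. Taylor's formula gives
$$\sum_{j\in S_l}\big[\phi(q^*x_j)-\phi(\xi_j)\big]\le\alpha\langle\Gamma_l,v\rangle-R\alpha^2\big[\kappa/4-CC_0^{-1/2}\Delta(v)\big].\tag{11}$$
Split $v$ into its head and tail. By (G6) and $m\log r\le\sqrt k$,
$$\langle\Gamma_l,v\rangle\le C\epsilon R\,\tau(v)+C\sqrt{mR\log r}\le C\epsilon R\,(\tau(v)+1/m).$$
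In Case II, $S_l=[r]$ almost surely and $\Delta(v)\le C$, so the proof is complete.

**Samples outside $S_l$ (Case I).** Here $\xi_j=0$. By (6), (7) and Lemmas A.2 and A.3,
$$\sum_{j\notin S_l}\phi(y_j)\le R\,(C-c\Delta(v)).$$
By (G1), $\sum_{j\notin S_l}y_j^2\ge cR$. With $\rho=\sin\alpha$, the scaling identity in (5) gives
$$\sum_{j\notin S_l}\phi(\rho y_j)\le R\rho^2\big[\rho^{2s}(C-c\Delta(v))-cL(\rho^{-2})\big].$$
We have $L(\rho^{-2})\ge\rho^{2s}\log\rho^{-2}$. Since $\Delta(v)\le1/s$, we also have $L(\rho^{-2})\ge(1-\rho^{2s})\Delta(v)$. Apply each inequality to one third of the last term. For small $\alpha_0$,
$$\sum_{j\notin S_l}\phi(\rho y_j)\le-cR\alpha^2\big[\Delta(v)+L(\alpha^{-2})\big].$$
Adding (11) and taking $C_0$ large proves the lemma. $\square$

Fix this $\alpha_0$.

**Lemma A.5** (Far rows). *If $q$ is a unit vector with $\|q\|_\infty<\cos\alpha_0$, then $f(q)-f(e_l)\le-cR$ for every $l$.*

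*Proof.* For $K\ge2$, let $f_K(q)$ be the right side of (6) at $z=X^*q$, with both integrals restricted to $[1/K,K]$. By (G1), $|f_K-\mathbb Ef_K|\le C_K\epsilon R$ on the sphere.

**The population gap.** Let $w_t(u)=\mathbb E\min\{ug^2,t\}$ and $\sigma^2=\sum_iq_i^2b_{i1}$. Then
$$\mathbb Ef_K(e_l)-\mathbb Ef_K(q)=(1+s)\,r\int_{1/K}^K\big[\mathbb Ew_t(\sigma^2)-\mathbb Ew_t(b)\big]t^{s-1}dt .$$
The bracket is nonnegative because $w_t$ is concave. For $t\in[\frac12,1]$, we claim that it is at least
$$c\,(\mathbb Eb^2-\mathbb E\sigma^4)=c\operatorname{Var}(b)\,(1-\|q\|_4^4).$$

In Case I, let $u\in[0,1]$. The quantity $\min\{ug^2,t\}-u\min\{g^2,t\}$ is nonnegative, and it is at least $tu(1-u)$ when $g^2\ge2t$. So $w_t(u)-uw_t(1)\ge cu(1-u)$. Taking $u=\sigma^2$ and averaging proves the claim.

In Case II, $w_t'(u)=\mathbb E\,g^2\mathbf 1_{g^2<t/u}$, so $w_t''\le-c$ on $[b_0,1]$. The claim follows from the concavity of $w_t(u)+cu^2/2$.

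Since $\operatorname{Var}(b)\ge c\theta$ and $1-\|q\|_4^4\ge\sin^2\alpha_0$, we get $\mathbb Ef_K(e_l)-\mathbb Ef_K(q)\ge c_1R$. The constant $c_1>0$ does not depend on $K$.

**The omitted scales.** Since $M_t(X^*e_l)\le t|S_l|$, we have $f(e_l)\ge f_K(e_l)-CR/K$. Put $I_K=\int_0^{1/K}M_t(X^*q)t^{s-1}dt$. Lemma A.3 and $M_t(X^*q)\le2R$ give $R\Delta(q)\le C_KR+CI_K$. By (7) and Lemma A.2, for large $C_0$,
$$f(q)-f_K(q)\le(1+s)\big[T_K(X^*q)-I_K\big]\le R\big[Ce^{-cK}+C_KC_0^{-1/2}\big].$$
Altogether,
$$f(q)-f(e_l)\le R\big[-c_1+C/K+Ce^{-cK}+C_KC_0^{-1/2}\big].$$
Choose $K$ large and then $C_0$ large. $\square$

Call $(q,l)$ *admissible* if $\langle q,e_l\rangle\ge\cos\alpha_0$ or $\|q\|_\infty<\cos\alpha_0$. In both cases, Lemmas A.4 and A.5 give, for every admissible pair,
$$f(q)-f(e_l)\le R\big(C\epsilon\|q-e_l\|-c\|q-e_l\|^2\big).\tag{12}$$

*Proof of Lemma 2.1.* Lemma A.5 covers far rows. For a near row, set aside $-c\alpha^2/2$ in Lemma A.4, and call the rest of the bound $\Theta$. Completing squares in $\alpha\tau(v)$ and in $\alpha$ gives
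$$\Theta\le C\epsilon^2\big(1/L(m)+1/m^2\big)\le C\epsilon^2/L(m).$$
There is a second bound. If $\alpha\ge\sqrt\epsilon$, then $\Theta\le0$ because $\epsilon$ is small. Otherwise $L(\alpha^{-2})\ge L(\epsilon^{-2})/2$, so $\Theta\le C\epsilon^2/L(\epsilon^{-2})$.

Since $\Lambda\le m^4\epsilon^{-2}$, we have $L(\Lambda)\le4L(m)+L(\epsilon^{-2})$. The better of the two bounds therefore gives $\Theta\le C\epsilon^2/L(\Lambda)$. Finally, $\alpha\ge\|q-e_l\|$. $\square$

*Proof of Theorem 2.1.* Each row and each column of $\hat AD_0$ has at most one entry of modulus at least $\cos\alpha_0>1/\sqrt2$. Choose $\Pi\in\mathrm{SP}(n)$ so that in $Q=\Pi\hat AD_0$ all such entries are positive and diagonal. Then every pair $(q_l,l)$ is admissible. As $F$ is invariant under signed permutations of the rows, Lemma 2.1 gives
$$0\le\frac{F(Q)-F(I)}R\le\frac{Cn\epsilon^2}{L(\Lambda)}-c\|Q-I\|_F^2 .$$
Now use $\|Q-I\|_F=\|\hat A^*-D_0\Pi\|_F$ and (3). $\square$

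In Case II, the same argument with (12) gives $\|Q-I\|_F^2\le Cn\epsilon^2$. This is the upper bound in Theorem 2.3. For the remark after Theorem 2.1, append independent rows to $X$ and apply Lemma 2.1 to the rows of $Q$ padded with zeros.

### A.3 Proof of Theorem 2.2 and of the lower bound in Theorem 2.3

If $k<\sqrt n$ and $k^s<2$, then $r_*\le4n$, and the range of $r$ is empty for $c_0<1/8$. Otherwise $L(n)\le2L(k)$, and $r\le c_0r_*$ implies
$$RL(1/\theta)\le2c_0\Xi,\qquad R\le Cc_0\Xi.\tag{13}$$
The constants $c,C$ below do not depend on $c_0$.

**The objective near the truth.** Let $\chi(t)=t^2+\max\{\phi(t),0\}$. By (5), $\chi(at)\le Ca^2\chi(t)$ for $0\le a\le2$. Hence $\chi(t+t')\le C\chi(t)+C\chi(t')$.

Append independent columns to $X$ until it has $r_1=\lceil C_0r_*\rceil$ columns. Since $\log r_1\le C\log n$, we have $k\ge\log^4r_1$ for large $n$. Apply (G1), Lemma A.2 with $K=1$, and (4) to the enlarged matrix. As $\chi\ge0$, every unit $q$ satisfies
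$$\sum_{j\le r}\chi(q^*x_j)\le C\theta r_1L(m)\le C\Xi .$$
The sum $\sum_{l\le n,\,j\le r}\chi(x_{lj})$ has mean and variance at most $CnR$. By Chebyshev's inequality, it is at most $CnR$ with probability $1-1/(nR)$. This also bounds $\|X\|_F^2$. Writing $q_l=e_l+(q_l-e_l)$ and using (13), we get for all $Q\in\mathbb O(n)$
$$F(Q)\le Cc_0\,n\Xi+C\,\Xi\,\|Q-I\|_F^2.\tag{14}$$

**A better matrix.** Let $J=\{1,\dots,\lceil c_2n\rceil\}$, with $c_2$ a small constant. Lemma C.1, applied to $X_J^*$, gives $\|X_J^*X_J-kI\|\le k/2$ with probability at least $1-Cne^{-ck}$. Let $Q_1\in\mathbb O(n)$ have the columns of $X_J(X_J^*X_J)^{-1/2}$ as its first rows. For $j\in J$,
$$(Q_1X)_{jj}=\big((X_J^*X_J)^{1/2}\big)_{jj}\ge\sqrt{k/2}.$$
These entries contribute at least $cn\Xi$ to $F(Q_1)$.

For the other entries, the tangent at $u=\theta$ to the convex function $u\mapsto\phi(\sqrt u)$ gives $\phi(t)\ge-L(1/\theta)t^2-\theta$. By (13),
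$$F(Q_1)\ge cn\Xi-L(1/\theta)\|X\|_F^2-nR\ge(c-Cc_0)\,n\Xi .$$
Every matrix $\Pi\hat AD_0$ maximizes $F$. Comparison with (14) gives $\operatorname{err}(\hat A)\ge c_0$ for small $c_0$. The total failure probability is at most $1/n$ for large $n$. $\square$

**The remark after Theorem 2.2.** Let $r\le n/2$. Given $X$, let $U$ be the identity on the column space of $X$ and an independent Haar transformation of its complement. Then $(D_0U,X)$ has the same law as $(D_0,X)$ and produces the same $Y$. So the error of any estimator $\hat A$ has the law of
$$2-\tfrac2n\max_\Pi\operatorname{tr}(\Pi\hat AD_0U).$$
The identity part of $U$ contributes at most $n/2$ to the trace. By concentration on the sphere, the Haar part contributes $O(\sqrt{\log n/n})$ to every entry of $\hat AD_0U$ with high probability. The error is thus at least $1-o(1)$. $\square$

## B Proof of Theorem 3.1

Here constants may depend on $p$, and statements hold with probability tending to one. We use the model of Section A.1 with $\mu_a=\mathbb Eb^a$. This rescaling does not change $V$. Put
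$$\lambda=\frac{\mathbb E\,x_{11}\phi'(x_{11})}\theta-\mathbb E\phi''(x_{11})=\frac{p\gamma_p}{s\mu_1}(\mu_{p/2}-\mu_1\mu_{p/2-1}),\qquad W=\frac{\Gamma-\Gamma^*}{2\lambda R}.$$
Both $\lambda$ and $V$ lie between positive constants. For $V$ this uses $\mu_{p-1}\mu_1\ge\mu_{p/2}^2$ and $\gamma_{2p-2}>\gamma_p^2$.

**Step 1: a two-sided expansion.** The expression for $h''$ in (9) is a sum of continuous homogeneous functions of $(\xi_\beta,y_\beta)$, of degrees $p$ and $2$. Hence, as $\beta\to0$,
$$|h''(\beta)-h''(0)|\le o(1)\,(|\xi|^p+|y|^p+\xi^2+y^2).$$
Lemma A.2 and $\Delta\le1/s$ give $\|X^*q\|_p^p\le CR$ for all unit $q$. So these errors sum to $o(R)$ over $j\in[r]$.

Next, $\phi''(t)=(p(p-1)|t|^{2s}-2)/s$. Apply (G1) and (G4), and apply (G5) to a multiple of $\min\{t^2,25\log r\}^s$. This gives
$$\sum_{j=1}^rh_j''(0)=-\lambda R+O(\epsilon R\log^sr)=-(\lambda+o(1))R.$$
Also $\langle\Gamma_l,q-e_l\rangle=\langle\Gamma_l,v\rangle\sin\alpha$. For any sequence $d_n\to0$, Taylor's formula and (G6) now give, uniformly over $l$ and unit $q$ with $\|q-e_l\|\le d_n$,
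$$f(q)-f(e_l)=\langle\Gamma_l,q-e_l\rangle-\tfrac12(\lambda+o(1))R\|q-e_l\|^2.\tag{15}$$

**Step 2: the gradient.** Write $\Gamma=\sum_jZ_j$, where $Z_j$ is the off-diagonal part of $\phi'(x_j)x_j^*$. By (G2) and (G4), we may multiply $Z_j$ by the indicator of $\{\|x_j\|^2\le Ck,\ \|x_j\|_\infty\le5\sqrt{\log r}\}$. The truncated matrices have norm at most $B=Ck\log^sr$. By sign symmetry they are centered, and $\mathbb EZ_jZ_j^*$ and $\mathbb EZ_j^*Z_j$ are diagonal with entries at most $C\theta k$.

The matrix Bernstein inequality [18] bounds $\mathbb P(\|\sum_jZ_j\|\ge t)$ by $2n\exp(-t^2/(CkR+Bt))$ for the truncated sum. Therefore
$$\|\Gamma\|\le\delta_nR,\qquad\delta_n=C\big(\epsilon\sqrt{\log r}+\epsilon^2\log^{1+s}r\big).$$
Here $\delta_n\to0$, because $\epsilon^2\le k^{-s}\le(\log r)^{-1-4s}$.

Now let $U_j=Z_j-Z_j^*$, without truncation. The linear part of $\phi'$ cancels in $U_j$, so
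$$\mathbb E\|U_1\|_F^2=2n(n-1)(p/s)^2\big(\gamma_{2p-2}\mu_{p-1}\mu_1-\gamma_p^2\mu_{p/2}^2\big)\ge ck^2 .$$
It follows that $\mathbb E\|W\|_F^2=Vn(n-1)/r$. Moreover,
$$\operatorname{Var}\Big\|\sum_jU_j\Big\|_F^2\le r\,\mathbb E\|U_1\|_F^4+2r^2\,\mathbb E\langle U_1,U_2\rangle^2 .$$
We have $\mathbb E\|U_1\|_F^4\le16\,\mathbb E\|\phi'(x_1)\|^4\|x_1\|^4\le Ck^4$. By sign symmetry, the entries of $U_1$ above the diagonal are uncorrelated. They have equal variances, so $\mathbb E\langle U_1,U_2\rangle^2=(\mathbb E\|U_1\|_F^2)^2/\binom n2$. Chebyshev's inequality gives
$$\|W\|_F^2=(1+o(1))\,Vn\epsilon^2.\tag{16}$$

**Step 3: comparison with $e^W$.** If $I+E$ is orthogonal, then $E+E^*=-EE^*$. Hence
$$\langle\Gamma,E\rangle=\lambda R\langle W,E\rangle+O(\delta_nR\|E\|_F^2).\tag{17}$$
Take $d_n=\sqrt{\delta_n}$. The matrix $e^W$ is orthogonal, with $\|e^W-I\|\le C\delta_n$ and $\|e^W-I-W\|_F=o(\|W\|_F)$. By (15) and (17),
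$$R^{-1}\big(F(e^W)-F(I)\big)=(\lambda/2+o(1))\|W\|_F^2.\tag{18}$$

Let $I+E$ be a global maximizer of $F$, with rows arranged as in the proof of Theorem 2.1. Then $\|E\|_F^2\le Cn\epsilon^2$. Let $\mathcal B$ be the set of rows with $\|E_l\|>d_n$. For $l\in\mathcal B$, (12) gives
$$f(q_l)-f(e_l)\le\langle\Gamma_l,E_l\rangle-cR\|E_l\|^2,$$
and also $\|W_l\|=o(\|E_l\|)$. Use (15) for the other rows, then apply (17):
$$\begin{aligned}\frac{F(I+E)-F(I)}R&\le\lambda\langle W,E\rangle-\frac\lambda2\sum_{l\notin\mathcal B}\|E_l\|^2-c\sum_{l\in\mathcal B}\|E_l\|^2+o(n\epsilon^2)\\&\le\frac\lambda2\|W\|_F^2-c\|E-W\|_F^2+o(n\epsilon^2).\end{aligned}$$
Comparison with (18) yields $\|E-W\|_F^2=o(n\epsilon^2)$. In particular, $\sum_{l\in\mathcal B}\|E_l\|^2=o(n\epsilon^2)$.

For $l\notin\mathcal B$, the signed coordinate vector nearest to $q_l$ is $e_l$. Thus
$$\sum_{l\notin\mathcal B}\|E_l\|^2\le n\operatorname{err}(\hat A)\le\|E\|_F^2,$$
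and (16) completes the proof. $\square$

## C Technical Lemmas

We use two published results.

**Wishart-type concentration** [16, Theorem 2.1]. Let $Z\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,\sigma_{ij}^2)$ entries with $\sigma_{ij}\le1$. Put $\sigma_C^2=\max_j\sum_i\sigma_{ij}^2$ and $\sigma_R^2=\max_i\sum_j\sigma_{ij}^2$. Then
$$\mathbb E\|ZZ^*-\mathbb EZZ^*\|\le C\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sqrt{\log n}+\log n\big).$$

**Contraction** [17, Theorem 4.12]. Let $\zeta_j$ be independent random signs, $\mathcal T\subset\mathbb R^r$ a bounded set, and $\varphi$ a $1$-Lipschitz function with $\varphi(0)=0$. For $a\ge1$,
$$\Big\|\sup_{u\in\mathcal T}\Big|\sum_j\zeta_j\varphi(u_j)\Big|\Big\|_{L^a}\le2\Big\|\sup_{u\in\mathcal T}\Big|\sum_j\zeta_ju_j\Big|\Big\|_{L^a}.$$

The next two lemmas hold for any law of $b\in[0,1]$ with mean $\theta$.

**Lemma C.1.** *Let $n\le r$ and $k\ge\log r$. For fixed $\omega\in[-1,1]^r$, with probability at least $1-Cre^{-k/3}$,*
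$$\Big\|\sum_j\omega_j(x_jx_j^*-\theta I)\Big\|\le C\sqrt{kR}.$$

*Proof.* Since $\omega_j=2\big(\frac{3+\omega_j}4-\frac{3-\omega_j}4\big)$, we may assume $\omega_j\in[\frac12,1]$. Put $Z_{ij}=\sqrt{\omega_j}\,x_{ij}$ and $w=\theta\sum_j\omega_j\in[R/2,R]$. By the Chernoff and Bernstein inequalities, with probability at least $1-3re^{-k/3}$,
$$\max_j\sum_ib_{ij}\le2k,\qquad\max_i\Big|\sum_j\omega_jb_{ij}-w\Big|\le2\sqrt{kR}.$$
Condition on such $(b_{ij})$. Wishart-type concentration gives $\mathbb E\|ZZ^*-wI\|\le C\sqrt{kR}$.

Let $D=\sup_{\|q\|=1}\big|\|Z^*q\|-\sqrt w\big|$. Then $D\le\|ZZ^*-wI\|/\sqrt w$, so $\mathbb ED\le C\sqrt k$. As $D$ is a $1$-Lipschitz function of $(g_{ij})$, we have $D\le C\sqrt k$ with probability at least $1-e^{-k}$. Finally, $\|ZZ^*-wI\|\le2D\sqrt w+D^2$. $\square$

**Lemma C.2.** *For all dimensions $n,r$, a fixed unit vector $q$, and $t,y\ge0$,*
$$\mathbb P\big(H_t(X^*q)>6\theta re^{-t/4}+4y\big)\le e^{-y}.$$

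*Proof.* Write $q^*x_1=\sigma g$ in law, with $\sigma^2\le1$ of mean $\theta$. The map $u\mapsto\exp((ug^2-t)_+/4)-1$ is convex and vanishes at $0$. Hence
$$\mathbb E\exp\big((\sigma^2g^2-t)_+/4\big)\le1+\theta\,\mathbb Ee^{(g^2-t)/4}=1+\sqrt2\,\theta e^{-t/4}.$$
Multiply over the columns and apply Markov's inequality. $\square$

*Proof of Lemma A.1.*

**(G1).** By homogeneity it suffices to treat unit $q$. Fix $t$ and a deterministic set $J$, and let $a=\log r$. We symmetrize, and then apply contraction to $\varphi(u)=\min\{u,t\}$ at the *squared* outputs $u_j=(q^*x_j)^2$:
$$\Big\|\sup_{\|q\|=1}|M_t(X_J^*q)-\mathbb EM_t(X_J^*q)|\Big\|_{L^a}\le4\,\Big\|\,\big\|\textstyle\sum_{j\in J}\zeta_jx_jx_j^*\big\|\,\Big\|_{L^a}.$$
By Lemma C.1 and Hoeffding's inequality for $\sum_{j\in J}\zeta_j$, the operator norm is at most $C\epsilon R$ outside an event of probability $Cre^{-k/3}$. It is always at most $\|X\|_F^2$, whose $L^{2a}$ norm is at most $Cr^3$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cr^3e^{-k/(6a)}\le1$. So the right side is at most $C\epsilon R$. Markov's inequality gives the required bound with failure probability $r^{-10}$.

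Take a union bound over $t\in\{0,1/r,2/r,\dots,r,\infty\}$. The expectation changes by at most $1$ between consecutive grid points, and $M_t$ is monotone in $t$. The bound therefore extends to all $t$. For $J=S_l^c$, condition on row $l$, which is independent of $X^*q$ for $q\perp e_l$.

**(G2).** Lemma C.2 with $t=0$, applied to $X^*$, gives for each fixed unit $u\in\mathbb R^r$
$$\mathbb P(\|Xu\|^2>6k+4y)\le e^{-y}.\tag{19}$$
Take a union bound over supports of size $d$ and $\frac12$-nets of size $5^d$, with $y=k+d\log(5er/d)$. With probability at least $1-re^{-k}$,
$$\|X_J\|^2\le40k+16d\log(5er/d)\qquad\text{whenever } |J|=d\ge1.$$
The case $d=1$ bounds the columns. Given $q$ and $t$, take $J=\{j:(q^*x_j)^2>t\}$, so that $dt\le N_t(X^*q)\le\|X_J\|^2$. If $N_t(X^*q)>80k$, then $dt\le N_t(X^*q)\le32d\log(5er/d)$. This forces $d\le5er\,e^{-t/32}$, and hence $N_t(X^*q)\le C\sqrt{dr}\le Cre^{-t/64}$.

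**(G3).** The unit vectors with at most $m$ nonzero entries have an $r^{-2}$-net of size at most $r^{4m}$. Apply Lemma C.2 on this net, for the integers $0\le t\le r$, with $y=20m\log r\le20\sqrt k$. On the unit ball, $q\mapsto H_t(X^*q)$ has Lipschitz constant at most $2\|X\|^2\le4r$. The claim follows from $N_t\le2H_{t/2}$ and monotonicity in $t$.

**(G4).** The bound on the entries is a union bound. Truncation at $5\sqrt{\log r}$ changes the mean of the sum by at most $1$. The truncated summands are bounded by $C\log^{2+2s}r$ and have total variance at most $CR$. Bernstein's inequality gives a deviation of at most $C(\sqrt{R\log r}+\log^{3+2s}r)$, with failure probability $r^{-10}$ for each row. This is at most $C\epsilon R$, because $\epsilon R=\sqrt{kR}\ge k^{1+s/2}\ge\log^{4+2s}r$.

**(G5).** Condition on row $l$. Apply Lemma C.1, with weights $\omega(x_{lj})$, to the matrix in which row $l$ is replaced by an independent copy.

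**(G6).** By (5), $\phi'(t)^2\le C(1+|t|^{2p})$. So (G4) gives $\sum_j\phi'(x_{lj})^2\le CR$. Condition on row $l$. Then (19) with $y=k$ gives $\|\Gamma_l\|^2\le CkR$. After conditioning also on $(b_{ij})$, each $\Gamma_{li}$ is a centered Gaussian of variance at most $CR$. A union bound gives $\|\Gamma_l\|_\infty\le C\sqrt{R\log r}$.

Since $k\ge\log^4r$, the failure probabilities sum to at most $Cr^{-5}$. $\square$
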